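# Sampling Constrained Asynchronous Communication: The Price of Few Phases and Slow Wake-Up

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chandar and Tchamkerten considered $B$ bits that arrive at a random time in a window of length $2^{\beta B}$, $\beta>0$, and are sent over a discrete memoryless channel. They showed that neither rate per unit cost nor delay suffers if the receiver samples only a fraction $\rho=\omega(1/B)$ of the outputs. Their receiver reacts instantly and may use an unbounded number of phases. We determine the sampling rate needed by a receiver that has $r$ levels of adaptivity and takes $L$ time units to react.

Suppose that every input has finite divergence from noise and that $\rho$ is bounded away from one. Then the full sampling performance is attainable if and only if $jL=o(B)$ and $\rho=\omega((\log^{(j)}B)/B)$ for some $1\le j<r$. Here $\log^{(j)}$ is the $j$-fold logarithm, bounded below by one. Under this condition the sampler need not know the channel law, and the transmitter need not know the receiver's clock.

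When idling is free, we also find the minimum delay at every error probability, with its leading constant, provided this delay is subexponential and of larger order than $1/\rho$. Finally, for finite divergences, fixed $r\ge2$, $L=0$, and idling as the only free input, we find the capacity per unit cost of a transmitter without a clock at the critical sampling rate.

## I. Introduction

A receiver that waits for a rare message spends almost all of its energy listening to noise. It can save this energy by sleeping, provided it wakes up quickly enough when the message comes.

The model of [2] isolates this situation. A message of $B$ bits reaches the transmitter at a time $\nu$ that is uniform on $\{1,\dots,2^{\beta B}\}$ and unknown to the receiver. It is sent over a discrete memoryless channel with input costs, and the channel emits noise at all other times. The largest number of bits per unit cost, $C(\beta)$, was found in [2].

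In [3] the receiver may look at only a fraction $\rho$ of the outputs. For constant $\rho$, adaptive sampling preserves both $C(\beta)$ and the minimum delay $n^*=\Theta(B)$. Non-adaptive sampling with free idling stretches the delay to $n^*/\rho$. Chandar and Tchamkerten [1] then proved that adaptive sampling preserves rate and delay at any $\rho=\omega(1/B)$, and that linear delay is impossible at $\rho=o(1/B)$.

The receiver of [1] runs a series of tests whose number grows with $B$ at the lowest sampling rates. Each test starts the instant the previous one ends. The authors argue informally that two phases cannot go below a rate of about $(\log B)/B$, but they do not determine how much adaptivity is needed.

We settle this question. We measure adaptivity by the *depth* $r$, the number of sampling levels each controlled by those below it, and by the *latency* $L$, the time needed to act on a sample. Non-adaptive sampling is $r=1$, and the model of [1] is $r=\infty$, $L=0$. Let $D$ be the largest divergence of an input from noise. For $D<\infty$ our results are, informally, as follows.

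1. For $\rho$ bounded away from one, rate and minimum delay are preserved exactly when $jL=o(B)$ and $\rho=\omega((\log^{(j)}B)/B)$ for some $1\le j<r$. In particular, the achievability theorem of [1] survives any latency $o(B/\log^*B)$, with a sampler that ignores the channel law.

2. With free idling and vanishing error probability, the minimum delay is asymptotic to
$$\min\Big\{\frac{n^*}{\rho},\ \min_{1\le j<r}\Big[n^*+(j-\rho)L+\frac{\log^{(j)}B}{D\rho}\Big]\Big\},$$
provided this quantity is subexponential and $\omega(1/\rho)$. Allowing error probability $\varepsilon$ replaces $\rho$ by $\min\{1,\rho/(1-\varepsilon)\}$.

3. A transmitter that does not know the receiver's clock pays in rate. Suppose that idling is the only free input, $L=0$, $r\ge2$ is fixed, and $\rho\sim c(\log^{(r-1)}B)/B$. Then the capacity per unit cost is $C_0/(1+\beta+1/c)$, where $C_0$ is its synchronous value.

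The first two results are also proved, in a simpler form, for $D=\infty$.

### Related works

Strong asynchronism was introduced in [5] and studied at finite length in [6]. The work closest to ours, besides [1] and [3], is that of Li and Tchamkerten [4]. They showed that at sampling rates $\omega(1/n)$ a codeword of length $n$ can be sent as soon as the message arrives and be located exactly. They also studied the second-order term of the rate. Their sampler has unrestricted depth, has no latency, and is tuned to the channel. Our results are first order and do not subsume their expansions.

Several of our ingredients come from these papers. Periodic starting instants and tests of exponentially growing length are from [1]. The use of likelihood ratio tests in such a series, and our failure criterion, are from [4]. Placing data on slots that are sampled anyway is from [3]. A preamble that spans a whole sleep period is standard in low power listening [11].

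Multistage screening has also been studied in sparse recovery [8]–[10]. Agarwal, Agarwal, Assadi and Khanna [7] proved an iterated logarithm tradeoff between rounds and samples for finding the most biased coins. Theorem 6 is a bound of the same kind for wake-up, with a sharp constant.

### Paper organization

Section II gives the model, recalls earlier results, and states our main results, Theorems 3–5. Section III states two auxiliary results on waking up, Theorems 6 and 7. Section IV proves these first and then the main results.

## II. Main results: the sampling rate required with limited adaptivity

The channel has finite alphabets $\mathcal X$ and $\mathcal Y$. Input $x$ costs $k(x)\in[0,\infty)$ and produces an output with law $Q_x$. The idle symbol $\star$ produces noise with law $Q_\star$, and it may or may not belong to $\mathcal X$. *Idling is free* if $\star\in\mathcal X$ and $k(\star)=0$.

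Logarithms are to base two. We write $I(P)$ for the mutual information under input law $P$, and
$$D_x=D(Q_x\|Q_\star),\qquad D=\max_{x\in\mathcal X}D_x .$$

Fix $\beta>0$ and let $A=2^{\beta B}$. A codebook has $2^B$ words of a common length $n$. Its cost is the largest total cost of a word. The message $m$ and the arrival time $\nu\in\{1,\dots,A\}$ are independent and uniform.

Transmission starts at a time $\sigma(\nu,m)\in[\nu,A]$. The input $x_t$ follows the codeword on $[\sigma,\sigma+n)$ and equals $\star$ elsewhere. Given $(m,\nu)$, the outputs $Y_t\sim Q_{x_t}$, $1\le t\le A+n-1$, are independent.

The receiver has private randomness $U$ and observes the outputs on a set $\mathcal S$ of times. At a stopping time $\tau$ of these observations it declares a message $\hat m$. The set $\mathcal S$ is defined on the whole time axis, but samples after $\tau$ are neither used nor charged.

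**Definition 1 (Depth and latency).** A sampling strategy has depth $r$ and latency $L\ge0$ if there are random sets
$$\emptyset=\mathcal S_0\subseteq\mathcal S_1\subseteq\dots\subseteq\mathcal S_r=\mathcal S$$
with the following property. For all $i\ge1$ and $t$, whether $t\in\mathcal S_i$ is a function of $U$ and of
$$\{(u,Y_u):u\in\mathcal S_{i-1},\ u<t-L\}.$$
Depth $\infty$ means any finite depth.

Level one is non-adaptive, and each other level is switched on and off by those below it. A level may be activated any number of times, on evidence pooled over all earlier times.

By induction on the level, $U$ and the samples of $\mathcal S_i$ before time $t$ determine all levels up to $i$ until time $t$. Hence levels may be repeated, and depth $r$ implies depth $r+1$. Every adaptive strategy has depth $\infty$ and latency $0$, as one sees by taking $\mathcal S_i=\mathcal S\cap[1,i]$. The detector of [1] has depth equal to its number of phases, once each starting instant is allowed to launch its own series of tests.

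**Definition 2 (Failure).** Given a delay $d$ and a sampling rate $\rho\in(0,1]$, the failure event is
$$\mathcal E=\{\hat m\ne m\}\cup\{\tau\ge\nu+d\}\cup\{|\mathcal S\cap[1,\tau]|>\rho\tau\}.$$
Its complement is called success.

**Definition 3 (Achievable delay).** Fix a rate per unit cost $R>0$, a number $\varepsilon\in[0,1)$, and sequences $\rho_B,r_B,L_B$. A delay $d_B$ is $\varepsilon$-achievable if there are codes of cost at most $(1+o(1))B/R$, depth $r_B$ and latency $L_B$ such that
$$\limsup_{B\to\infty}\max_m\mathbb P(\mathcal E\mid m)\le\varepsilon .$$

For $\varepsilon=0$ this is equivalent to the separate requirements of [1] on error, delay and sampling rate. From now on we drop the subscript $B$. All limits are taken as $B\to\infty$.

We recall two results for comparison. Neither is used in the proofs.

**Theorem 1 (Full sampling [2]).** *With full sampling and subexponential delay, the capacity per unit cost is*
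$$C(\beta)=\max_P\frac{\min\{I(P),\ \sum_xP(x)D_x/(1+\beta)\}}{\sum_xP(x)k(x)}.\tag{1}$$

**Theorem 2 (Unrestricted adaptivity [1, Theorem 3]).** *Let $0<R\le C(\beta)$, $r=\infty$ and $L=0$. If $\rho=\omega(1/B)$, a delay $(1+o(1))\tilde n$ is $0$-achievable, where*
$$\tilde n=\frac{B}{R\max_P\sum_xP(x)k(x)}$$
*and $P$ ranges over the laws for which the ratio in (1) is at least $R$. If $\rho d=o(1)$, the error probability tends to one.*

Our benchmark is $n^*=\lambda^*B$, where $\lambda^*>0$ is the least $\lambda$ for which some $P$ satisfies
$$\lambda I(P)\ge1,\qquad\lambda\sum_xP(x)D_x\ge1+\beta,\qquad\lambda\sum_xP(x)k(x)\le\frac1R.\tag{2}$$
The middle constraint is dropped if $D=\infty$.

In Theorems 3 and 4 we assume that (2) is feasible. This is so for all $R<C(\beta)$, and for $R=C(\beta)$ when the maximum in (1) is attained. Feasibility implies $D>0$.

Taking $\lambda=\tilde n/B$ in (2) shows that $n^*\le\tilde n$. Equality holds when the cost constraint is tight at an optimum. Lemma 2 below shows that no receiver has a delay asymptotically smaller than $n^*$.

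Define the iterated logarithms
$$\ell_0=B,\qquad\ell_{j+1}=\max\{1,\log\ell_j\},$$
and let $\log^*B$ be the least $j$ with $\ell_j=1$.

**Theorem 3 (Minimum delay, limited adaptivity).** *Assume $\limsup\rho<1$.*

1. *If $D<\infty$, a delay $(1+o(1))n^*$ is $0$-achievable if and only if, for all large $B$, there is an integer $j=j_B$ such that*
$$1\le j<r,\qquad jL=o(B),\qquad\rho=\omega(\ell_j/B).\tag{3}$$
*When (3) holds, one can take $\sigma=\nu$ and a sampling strategy that depends on the channel only through $\mathcal Y$ and the codeword length.*

2. *If $D=\infty$, the necessary and sufficient condition is that $r\ge2$ for all large $B$, $L=o(B)$, and $\rho=\omega(1/B)$.*

For $r=\infty$ and $L=0$ the condition reduces to $\rho=\omega(1/B)$. So Theorem 3 contains the achievability part of Theorem 2 and shows that its hypothesis is necessary for minimum delay.

To see what else it says, let $D<\infty$ and $\rho=f/B$ with $f\to\infty$.

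- With $L=0$ and fixed $r\ge2$, the condition is $f=\omega(\ell_{r-1})$. The case $r=2$ proves the informal claim of [1].
- With $L=0$, the least sufficient depth is $\log^*B-\log^*f+O(1)$.
- With $r=\infty$, the condition is $(1+\log^*B-\log^*f)L=o(B)$. Hence all rates $\omega(1/B)$ remain sufficient exactly when $L=o(B/\log^*B)$.

The last two statements hold because $\ell_j\le f$ forces $j\ge\log^*B-\log^*f$, while $j=\log^*B-\log^*f+2$ gives $\ell_j=o(f)$.

The next theorem gives the price of violating (3). Let
$$\bar\rho=\min\Big\{1,\frac{\rho}{1-\varepsilon}\Big\},\qquad\Delta_0=\frac{n^*}{\bar\rho},\qquad\Delta_j=n^*+(j-\bar\rho)L+\frac{\ell_j}{D\bar\rho}\quad(j\ge1),$$
where $1/D=0$ if $D=\infty$. Let
$$\Delta=\min_{0\le j<r}\Delta_j .$$

**Theorem 4 (Exact delay).** *Fix $\varepsilon\in[0,1)$. Assume that $\log\Delta=o(B)$ and $\rho\Delta\to\infty$. Then every $\varepsilon$-achievable delay satisfies*
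$$\liminf d/\Delta\ge1 .$$
*If idling is free, or if $L=0$ and $r\ge2$, a delay $(1+o(1))\Delta$ is $\varepsilon$-achievable.*

The hypothesis $\rho\Delta\to\infty$ holds whenever $\rho=\omega(1/B)$. It also holds whenever $r$ is bounded and $D<\infty$.

For constant $\rho$, $r\ge2$, $\varepsilon=0$ and free idling, the minimum delay is asymptotic to $\min\{n^*/\rho,\ n^*+(1-\rho)L\}$. This interpolates between the adaptive and non-adaptive results of [3].

For $D<\infty$, $L=0$ and fixed $r\ge2$, the sampling rate needed for delay $n^*+\theta B$, with $\theta>0$ fixed, is
$$(1+o(1))\,\frac{(1-\varepsilon)\,\ell_{r-1}}{D\,\theta B}.$$

The scheme behind Theorem 4 waits for the receiver's next listening instant, which requires a common clock. Without one we set $\sigma=\nu$, and sparse sampling then costs rate as well as time.

**Theorem 5 (No common clock).** *Assume that idling is free, that $k(x)>0$ for $x\ne\star$, and that $0<D<\infty$. Let $C_0=\max_{x\ne\star}D_x/k(x)$. Suppose that $L=0$, $2\le r<\infty$, $\ell_{r-1}\to\infty$, and*
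$$\rho B/\ell_{r-1}\to c\in(0,\infty).$$
*Then the supremum of the rates at which some delay $2^{o(B)}$ is $0$-achievable with $\sigma=\nu$ is*
$$\frac{C_0}{1+\beta+1/c}.$$

Here $C_0$ is the synchronous capacity per unit cost [12], and (1) gives $C(\beta)=C_0/(1+\beta)$. With a common clock, Theorem 4 shows that the same sampling rate costs no rate and adds $(1+o(1))B/(cD)$ to the delay.

## III. Waking up through a hierarchy of tests

To read $\Theta(B)$ outputs after $\nu$, a sleeping receiver must first collect enough evidence to justify doing so. This section treats that problem apart from decoding.

### A. Model

Let $\mathbb P$ be the joint law defined in Section II. Let $\mathbb P_0$ be the law under which $(m,\nu,U)$ is unchanged but all outputs are noise. The *past*
$$\mathcal F=(m,\nu,U,Y_1,\dots,Y_{\nu-1})$$
has the same law under both.

The *transcript* of a random set $\mathcal T$ of times is $(t,Y_t)_{t\in\mathcal T}$. A set $\mathcal T\subseteq[\nu,\infty)$ is *causal* if, for each $t$, whether $t\in\mathcal T$ is determined by $\mathcal F$ and the part of its transcript before $t$.

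Our samplers are *cascades*. A cascade has a period $T$ and blocks $\mathcal B_0,\dots,\mathcal B_j$, which are intervals of lengths $b_0,\dots,b_j$. The first block is $[0,b_0)$, and successive blocks are separated by gaps of $L$ slots. The total span is $M=\sum_ib_i+jL$. Each block except the last has a test.

The *s-instants* are the multiples of $T$ that exceed $\varepsilon A$. From each s-instant $s$ the receiver samples $s+\mathcal B_0$. It samples $s+\mathcal B_{i+1}$ if the tests on $s+\mathcal B_0,\dots,s+\mathcal B_i$ all pass.

Series launched from different s-instants run separately and may overlap. Requests beyond the last output are dropped. Letting $\mathcal S_{i+1}$ be the union of the sampled copies of $\mathcal B_0,\dots,\mathcal B_i$ shows that a cascade has depth $j+1$ and latency $L$.

We write $\mu$ for the mean number of samples requested from one s-instant under noise.

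### B. Results

**Theorem 6 (Wake-up, converse).** *Assume $D<\infty$, and let $j=j_B\ge1$ satisfy $\ell_j\to\infty$. Let $\mathcal T_0\subseteq\dots\subseteq\mathcal T_j$ be causal sets. Suppose that $\mathcal T_0$ is determined by $\mathcal F$, and that $\mathcal T_{i+1}$ is determined by $\mathcal F$ and the transcript of $\mathcal T_i$.*

*Let $\mathcal W$ be a set determined by $(m,\nu)$ that contains every $t$ with $x_t\ne\star$. Put*
$$N_i=|\mathcal T_i\cap\mathcal W|,\qquad\Gamma=\sum_{t\in\mathcal T_0}D_{x_t}.$$
*If $G$ is an event determined by $\mathcal F$ and $\mathbb E_0[N_j1_G]=O(\ell_j)$, then for every fixed $\xi>0$,*
$$\mathbb P(G,\ N_j\ge\xi B)\le\frac{\mathbb E_0[\Gamma1_G]}{\ell_j}+o(1).$$

**Theorem 7 (Wake-up, achievability).** *Fix $\eta>0$.*

1. *Suppose that a cascade satisfies $(1+\eta)\mu\le\bar\rho T$, and that $M$, $d$ and $1/\rho$ are $2^{o(B)}$. Then, uniformly in $m$, with probability $1-o(1)$ we have $|\mathcal S\cap[1,t]|\le\rho t$ for all $t\in[\nu,\nu+d)$.*

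2. *Let $z\to\infty$ with $z\le\log B$. In each case below there are tests and lengths $b_0,\dots,b_{j-1}$, of total $O(\log^2B)$, with two properties. First, $\mu=b_0+o(1)$ for any $b_j=O(B)$. Second, if the tested blocks carry the stated input, all tests pass with probability $1-o(1)$.*

   *(a) The input is constantly $a$, where $0<D_a<\infty$. Here $j$ is the least index with $\ell_j\le z$, and $b_0=(1+\eta)z/D_a$.*

   *(b) The input alternates between $a$ and $a'$, where $Q_a\ne Q_{a'}$. Here $j$ is as in (a), and $b_0=2hz$ for any given $h\to\infty$ with $h\le z$. The tests and lengths do not depend on the channel law.*

   *(c) The input is constantly $a$, where $D_a=\infty$. Here $j=1$ and $b_0=z$.*

## IV. Proofs

### Two standard facts

*Change of measure.* Let $\mathbb P'$ give $\mathcal F$ the same law as $\mathbb P$ does. Suppose that under $\mathbb P'$, given $\mathcal F$, the outputs from time $\nu$ on are independent with laws $V_t$. Let $\mathcal T$ be causal, and let
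$$\Lambda=\prod_{t\in\mathcal T}\frac{Q_{x_t}(Y_t)}{V_t(Y_t)}.$$
For any event $E$ determined by $\mathcal F$ and the transcript of $\mathcal T$,
$$\mathbb P(E,\ \Lambda\le y)\le y\,\mathbb P'(E).\tag{4}$$
Indeed, given $\mathcal F$, each possible transcript has probability $\prod Q_{x_t}(y_t)$ under $\mathbb P$ and $\prod V_t(y_t)$ under $\mathbb P'$.

*Concentration.* Let $\mathcal T$ be causal and let $\mathcal W$ be determined by $(m,\nu)$. Suppose $|g(x,y)|\le\kappa$ whenever $Q_x(y)>0$, and let $\bar g(x)$ be the mean of $g(x,\cdot)$ under $Q_x$. Then
$$\mathbb P\Big(|\mathcal T\cap\mathcal W|\le N,\ \sum_{t\in\mathcal T\cap\mathcal W}\big[g(x_t,Y_t)-\bar g(x_t)\big]\ge y\Big)\le\frac{\kappa^2N}{y^2}.\tag{5}$$
This is Chebyshev's inequality for the sum of the first $N$ terms, which is a martingale with variance at most $\kappa^2N$.

### About rounding and small constants

Lengths are rounded to integers without comment, since the changes are absorbed in the error terms. The achievability proofs fix a small $\eta>0$ and lose a factor $1+O(\eta)$ in cost and delay. Letting $\eta$ tend to zero slowly with $B$ gives the stated results.

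### A. Proof of Theorem 6

Fix $\delta\in(0,1/3)$. Let $\kappa$ bound $|\log(Q_x(y)/Q_\star(y))|$ over the pairs with $Q_x(y)>0$. Let $\Lambda_i$ be the likelihood ratio of the transcript of $\mathcal T_i$ under $\mathbb P$ against $\mathbb P_0$. Times outside $\mathcal W$ contribute a factor of one, so $\log\Lambda_i\le\kappa N_i$.

Since $\ell_j\to\infty$, for large $B$ we have $\ell_{i-1}=2^{\ell_i}\ge2\ell_i$ for all $1\le i\le j$.

The count $N_{i+1}$ is determined by $\mathcal F$ and the transcript of $\mathcal T_i$, and it is at most $N_j$. By (4) and Markov's inequality,
$$\mathbb P(G,\ \Lambda_i\le y,\ N_{i+1}>y')\le\frac{y}{y'}\,O(\ell_j),\tag{6}$$
uniformly in $i$, $y$ and $y'$.

*First level.* Since $\Gamma$ is determined by $\mathcal F$,
$$\mathbb P\big(G,\ \Gamma>(1-3\delta)\ell_j\big)\le\frac{\mathbb E_0[\Gamma1_G]}{(1-3\delta)\ell_j}.\tag{7}$$
Given $\mathcal F$, the variable $\log\Lambda_0$ has mean $\Gamma$ and variance at most $\kappa^2N_0$. Hence
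$$\mathbb P(G,\ \log\Lambda_0>\Gamma+\delta\ell_j)\le\frac{\kappa^2\,\mathbb E_0[N_01_G]}{(\delta\ell_j)^2}=o(1).$$

On $G$ and outside these two events, $\Lambda_0\le2^{(1-2\delta)\ell_j}$. By (6),
$$\mathbb P\big(G,\ \Lambda_0\le2^{(1-2\delta)\ell_j},\ N_1>\ell_{j-1}^{1-\delta}\big)=O(\ell_j2^{-\delta\ell_j})=o(1).$$

*Higher levels.* Let $1\le i<j$ and $y=\ell_{j-i}$, so that $y\ge\ell_j$ and $\ell_{j-i-1}=2^y$. By (6),
$$\mathbb P\big(G,\ N_i\le\ell_{j-i}^{1-\delta},\ N_{i+1}>\ell_{j-i-1}^{1-\delta}\big)\le2^{\kappa y^{1-\delta}-(1-\delta)y}\,O(y)\le\frac1y$$
for large $B$, uniformly in $i$. These bounds sum to at most $2/\ell_j=o(1)$.

If $G$ occurs and none of the exceptional events does, induction on $i$ gives $N_j\le\ell_0^{1-\delta}<\xi B$. So $\mathbb P(G,N_j\ge\xi B)$ is at most the right side of (7) plus $o(1)$.

Finally, $\Gamma\le DN_0$ gives $\mathbb E_0[\Gamma1_G]=O(\ell_j)$. We may therefore let $\delta\to0$. ∎

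### B. Proof of Theorem 7

*1) Sampling rate.* With probability $1-o(1)$ we have $\nu\ge\sqrt A$. Fix such a value of $\nu$. The samples before $\nu$ are chosen on the basis of noise alone, so we may count them on an infinite noise sequence.

Let $Z_s\le M$ be the number of samples requested from the s-instant $s$, and let $Z=\sum_{s<\nu}Z_s$. Since $\nu\le A$, the number of terms is at most
$$(\nu-\varepsilon A)^+/T+1\le(1-\varepsilon)\nu/T+1 .$$
The variable $Z_s$ depends only on the outputs in $[s,s+M)$. Therefore
$$\mathbb E_0Z\le\frac{\rho\nu}{1+\eta}+M,\qquad\operatorname{Var}_0Z\le2M^3\nu .$$

Now $M+d=o(\rho\nu)$. By Chebyshev's inequality, $Z\le\rho\nu-d$ except with probability $O(M^3/(\rho^2\nu))=o(1)$. In that case, for $t\in[\nu,\nu+d)$,
$$|\mathcal S\cap[1,t]|\le Z+d\le\rho t .$$

*2) Tests.* In cases (a) and (b) we have $j\ge1$. Put $z_0=z$ and $z_i=\ell_{j-i}$ for $1\le i\le j$. Then $z_j=B$, every $z_i$ is at least $z$, and $z_{i+1}\le2^{z_i}$. For $i\ge1$ also $z_{i+1}\ge2z_i$. Hence
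$$\sum_{i<j}\frac1{z_i}\le\frac3z,\qquad\sum_{i<j}z_i\le3\log B.\tag{8}$$
If test $i$ passes with probability $p_i$ under noise, then
$$b_0\le\mu\le b_0+\sum_{i<j}p_ib_{i+1}.$$

(a) Take $b_i=(1+\eta)z_i/D_a$. Test $i$ passes if the log-likelihood ratio of $Q_a$ against $Q_\star$ on its block is at least $(1+\eta/2)z_i$.

By Markov's inequality, $p_i\le2^{-(1+\eta/2)z_i}$. Also $b_{i+1}=O(2^{z_i})$. So $\mu-b_0=O(\sum_i2^{-\eta z_i/2})$, which is $o(1)$ by (8). Under input $a$, Chebyshev's inequality bounds the probability that test $i$ fails by $O(1/z_i)$. These bounds sum to $o(1)$.

(b) Take $b_i=2hz_i$ and split block $i$ into $hz_i$ consecutive pairs $(Y',Y'')$. The test passes if, for some $y\in\mathcal Y$, the average of $1\{Y'=y\}-1\{Y''=y\}$ has absolute value at least $h^{-1/4}$.

Under any noise law these differences have mean zero. Hoeffding's inequality gives, for large $B$,
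$$p_i\le2|\mathcal Y|e^{-\sqrt h\,z_i/2}\le2^{-3z_i}.$$
Since $b_{i+1}=O(hz_{i+1})=O(2^{2z_i})$, we get $\mu-b_0=o(1)$.

Under the alternating input, the differences for some $y$ have the fixed nonzero mean $\pm(Q_a(y)-Q_{a'}(y))$. So test $i$ fails with probability $O(1/z_i)$, and (8) applies again.

(c) The test passes if it sees an output that is impossible under noise. Then $p_0=0$. Under input $a$ the test fails with probability $2^{-\Omega(z)}$. ∎

### C. Discussion

Theorems 6 and 7 express one accounting rule. A level that holds $y$ bits of evidence against noise can switch on about $2^y$ further samples at a bounded average cost, and not many more. To reach $\Theta(B)$ samples after $j$ reactions, the first level must supply $\ell_j$ bits, which takes $\ell_j/D$ samples. At rate $\bar\rho$ these can be afforded once every $\ell_j/(D\bar\rho)$ slots.

Each reaction adds $L$ slots of delay. During the first reaction, the lowest level can already read $\bar\rho L$ data symbols. This accounts for all the terms of $\Delta_j$. The parameter $\varepsilon$ enters because the receiver may sleep through the first $\varepsilon A$ slots and spend the savings later.

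### D. Proof of Theorem 4

#### 1) Converse

It suffices to bound the success probability averaged over messages. Define
$$G=\{|\mathcal S\cap[1,\nu)|\le\rho(A+d)\},\qquad\rho'=\rho+2d/A,$$
$$\mathcal H=\mathcal S\cap[\sigma,\sigma+n)\cap[1,\tau].$$
The event $G$ is determined by $\mathcal F$. Success with $\tau\ge\nu$ implies $G$.

**Lemma 1.** *For every $m$ and $0\le u<d$, we have $\mathbb P_0(G,\ \nu+u\in\mathcal S\mid m)\le\rho'$.*

*Proof.* Under $\mathbb P_0$ the set $\mathcal S$ is independent of $(m,\nu)$, so we may fix it. If $G$ holds and $\nu+u\in\mathcal S$, then $\nu+u$ is among the first $\rho(A+d)+d$ elements of $\mathcal S$. At most $\rho A+2d$ values of $\nu$ have this property. ∎

The next lemma is a strong converse in terms of the symbols actually read. It follows the classical change of measure argument for channels with feedback [13]; see [6] for the asynchronous channel under full sampling.

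**Lemma 2.** *Let $\log d=o(B)$. The following hold for every adaptive sampling strategy.*

*(a) Let $D<\infty$, $\delta>0$ and $N=O(B)$. Then*
$$\mathbb P\Big(\mathcal E^c,\ |\{t\in\mathcal H:x_t\ne\star\}|\le N,\ \sum_{t\in\mathcal H}D_{x_t}\le(1+\beta-\delta)B\Big)\to0 .$$

*(b) If the cost is at most $(1+o(1))B/R$ and $\lambda<\lambda^*$, then $\mathbb P(\mathcal E^c,\ |\mathcal H|\le\lambda B)\to0$.*

*Proof.* A decision taken before $\nu$ is correct with probability at most $2^{-B}$. We may therefore replace $\mathcal E^c$ by
$$E=\{\hat m=m,\ \nu\le\tau<\nu+d\}.$$
This event is determined by $\mathcal F$ and the transcript of the causal set $\mathcal S\cap[\nu,\tau]$.

(a) By (5), on the event in question the log-likelihood ratio against noise is at most $(1+\beta-\delta/2)B$, except with probability $O(1/B)$. Under $\mathbb P_0$ the pair $(\hat m,\tau)$ is independent of $(m,\nu)$, so $\mathbb P_0(E)\le2^{-B}d/A$. By (4), the remaining probability is at most $d\,2^{-\delta B/2}$, which tends to zero.

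(b) For $\delta\ge0$ consider the compact set
$$K_\delta=\Big\{v\in\mathbb R_+^{\mathcal X}:\ \sum_xv_x\le\lambda,\ \sum_xv_xk(x)\le1/R+\delta\Big\}.$$
By the definition of $\lambda^*$, each $v\in K_0$ satisfies one of two conditions:

- $\sum_xv_xD(Q_x\|V)<1$ for some $V$ of full support;
- $D<\infty$ and $\sum_xv_xD_x<1+\beta$.

For the first condition, take the output law induced by $v$ and mix in a little of the uniform law.

Both conditions are open in $v$. By compactness, there are $\delta>0$ and a finite family $\mathcal V$ of full support laws such that each $v\in K_\delta$ satisfies one of
$$\sum_xv_xD(Q_x\|V)\le1-2\delta\ \text{ for some }V\in\mathcal V,\tag{9}$$
$$D<\infty\ \text{ and }\ \sum_xv_xD_x\le1+\beta-\delta.\tag{10}$$

Apply this to $v_x=|\{t\in\mathcal H:x_t=x\}|/B$. For large $B$, this vector lies in $K_\delta$ whenever $|\mathcal H|\le\lambda B$. Part (a) disposes of (10).

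Now fix $V\in\mathcal V$. By (5), except with probability $O(1/B)$, condition (9) and $|\mathcal H|\le\lambda B$ imply
$$\prod_{t\in\mathcal H}\frac{Q_{x_t}(Y_t)}{V(Y_t)}\le2^{(1-\delta)B}.$$

Let $\mathbb P'$ have outputs with law $V$ on $[\sigma,\sigma+n)$ and noise elsewhere. Given $\nu$, the law of the outputs before $\nu+d$ under $\mathbb P'$ depends on $m$ only through $\min\{\sigma-\nu,d\}$. Under each of these $d+1$ laws, the events that the different messages are declared before $\nu+d$ are disjoint. Hence $\mathbb P'(E)\le(d+1)2^{-B}$.

By (4), the contribution of $V$ is at most $(d+1)2^{-\delta B}+O(1/B)$. Summing over $\mathcal V$ completes the proof. ∎

Let $N(u)=|\mathcal S\cap[\nu,\nu+u)|$. Lemma 1 gives
$$\mathbb E_0[N(u)1_G]\le\rho'u\qquad(0\le u\le d).\tag{11}$$
On success, $|\mathcal H|\le N(d)\le N(u)+d-u$. So Lemma 2(b) gives, for fixed $\eta\in(0,1)$ and $0\le u\le d$,
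$$\mathbb P(\mathcal E^c)\le\mathbb P\big(G,\ N(u)\ge(1-\eta)n^*-d+u\big)+o(1).\tag{12}$$

Suppose now that an $\varepsilon$-achievable delay has $\liminf d/\Delta<1$. We pass to subsequences freely. Increasing $d$ only helps, so we may assume that
$$d=(1-2\eta)\Delta$$
for a fixed $\eta\in(0,1/4)$. We will show that $\limsup\mathbb P(\mathcal E^c)<1-\varepsilon$ along a subsequence, which is a contradiction.

If $r=\infty$, replace it by a finite depth of the sampler that is large enough to leave $\Delta$ unchanged.

If $d<(1-\eta)n^*$, then (12) with $u=0$ gives $\mathbb P(\mathcal E^c)\to0$. So assume $d\ge(1-\eta)n^*$. Then $\Delta>n^*$, which forces $\bar\rho<1$. Since $1/\rho=o(\Delta)$ is subexponential,
$$\rho'=(1+o(1))(1-\varepsilon)\bar\rho .$$

The count $N(u)$ is determined by $\mathcal F$ if $r=1$ or $u\le L$. In that case it has the same law on $G$ under $\mathbb P$ and $\mathbb P_0$. Markov's inequality and (11) then apply directly to (12).

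Along a subsequence, one of the following three cases holds.

*Case 1: $r=1$ or $d\le L$.* Take $u=d$ in (12). Since $\Delta\le n^*/\bar\rho$,
$$\mathbb P(\mathcal E^c)\le\frac{\rho'd}{(1-\eta)n^*}+o(1)\le(1-\varepsilon)\frac{1-2\eta}{1-\eta}+o(1).$$

*Case 2: $r\ge2$, $d>L$, and $\ell_1/(D\bar\rho)=o(\Delta)$.* From $\Delta\le\Delta_1$ we get, for large $B$,
$$d\le(1-3\eta/2)n^*+(1-\bar\rho)L .$$
With $u=L$, the threshold in (12) is therefore at least $\bar\rho L+\eta n^*/2$. Also $\bar\rho L\le\bar\rho d\le n^*$. Hence
$$\mathbb P(\mathcal E^c)\le\frac{\rho'L}{\bar\rho L+\eta n^*/2}+o(1)\le\frac{1-\varepsilon}{1+\eta/2}+o(1).$$

*Case 3: $r\ge2$, $D<\infty$, and $\rho\Delta=O(\log B)$.* Let $w=d-(1-2\eta)n^*$. From $d\ge(1-\eta)n^*$ we get $w\ge\eta d$, so $\rho w\to\infty$. By (12),
$$\mathbb P(\mathcal E^c)\le\mathbb P(G,\ N(w)\ge\eta n^*)+o(1).\tag{13}$$
If $w\le L$, Markov's inequality bounds the first term by $O((\log B)/B)$.

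Otherwise let $j\ge1$ be the largest integer with $j<r$ and $jL<w$. Put $w_0=w-jL$. The inequality $\Delta\le\Delta_j$ gives
$$w\le(1-2\eta)\Big(jL+\frac{\ell_j}{D\bar\rho}\Big).$$
Since $0\le jL<w$, it follows that
$$w_0\le(1-2\eta)\frac{\ell_j}{D\bar\rho},\qquad2\eta w\le\frac{\ell_j}{D\bar\rho}.\tag{14}$$
In particular, $\rho w=O(\ell_j)$ and $\ell_j\to\infty$.

Define
$$\mathcal T_i=\mathcal S_{r-j+i}\cap[\nu,\ \nu+w_0+iL),\qquad0\le i\le j.$$
These sets are nested and causal, and $|\mathcal T_j|=N(w)$.

By the maximality of $j$, either $r-j=1$ or $w_0\le L$. In both cases $\mathcal T_0$ is determined by $\mathcal F$. Membership in $\mathcal T_{i+1}$ depends only on $U$ and on samples of $\mathcal S_{r-j+i}$ taken before $\nu+w_0+iL$. So $\mathcal T_{i+1}$ is determined by $\mathcal F$ and the transcript of $\mathcal T_i$.

Take $\mathcal W$ to be the set of all times. By (11) and (14), $\mathbb E_0[N_j1_G]=O(\ell_j)$ and
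$$\mathbb E_0[\Gamma1_G]\le D\rho'w_0\le(1+o(1))(1-\varepsilon)(1-2\eta)\ell_j .$$
Theorem 6 and (13) give
$$\mathbb P(\mathcal E^c)\le(1-\varepsilon)(1-2\eta)+o(1).$$
This proves the converse, for any cost function. ∎

#### 2) Achievability

**Codewords and decoder.** A *frame* is a word of length $n$ with fixed symbols outside a set $\mathcal J\subseteq[0,n)$ of $q$ positions, where $n-1\in\mathcal J$. A codeword is obtained by filling $\mathcal J$ with a *payload* that depends on the message. The next lemma is the random coding argument of [2], in a form that applies to any sampler.

**Lemma 3.** *Fix $\eta>0$ and let $q=(1+\eta/2)n^*$. Consider a frame of length $n=2^{o(B)}$, and a start time $\sigma$ that depends only on $\nu$. There are $2^B$ payloads, each of cost at most $(1+\eta)B/R$, and a decoder with the following property. For every sampler and every message $m$, outside an event of probability $o(1)$ uniformly in $m$,*
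$$\sigma+\mathcal J\subseteq\mathcal S\quad\Longrightarrow\quad\hat m=m\ \text{ and }\ \sigma\le\tau<\sigma+n .$$

*Proof.* Let $P$ be optimal in (2). If $D=\infty$, move a small mass of $P$ to a symbol of infinite divergence. For some $\gamma>0$,
$$qI(P)>(1+2\gamma)B,\qquad q\sum_xP(x)D_x>(1+\beta+2\gamma)B .$$
Moreover, $(q/B)\sum_xP(x)k(x)$ is a constant smaller than $(1+\eta)/R$. Let $V=\sum_xP(x)Q_x$.

Say that a payload $\mathbf x$ *matches at* $s$ if the outputs $\mathbf y$ on $s+\mathcal J$ satisfy
$$Q^q(\mathbf y|\mathbf x)>\max\big\{2^{(1+\gamma)B}V^q(\mathbf y),\ 2^{(1+\beta+\gamma)B}Q_\star^q(\mathbf y)\big\}.$$
The decoder stops at the first time $s+n-1$ such that $s+\mathcal J\subseteq\mathcal S$ and some payload matches at $s$. It declares a matching message. If this never happens, it guesses at the last output.

Draw $2^{B+1}$ payloads with i.i.d. symbols of law $P$, and send message $m$. Consider three bad events.

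- *The sent payload is too costly or does not match at $\sigma$.* This has probability $o(1)$ by the law of large numbers. If $D=\infty$, we also use that $Q_\star^q(\mathbf y)=0$ with probability $1-o(1)$.

- *Some payload matches at some $s\le\sigma-n$.* The outputs involved are noise. By the second threshold, the probability is at most $A\,2^{B+1}2^{-(1+\beta+\gamma)B}=o(1)$.

- *Another payload matches at some $s\in(\sigma-n,\sigma]$.* Such a payload $\mathbf X$ is independent of the outputs, and $\mathbb E\,Q^q(\mathbf y|\mathbf X)=V^q(\mathbf y)$. By Markov's inequality, the probability is at most $n\,2^{B+1}2^{-(1+\gamma)B}=o(1)$.

If none of these occurs, the stated implication holds. Fix a codebook for which their probability, averaged over messages, is $o(1)$. Discard the worse half of the messages. This cannot enlarge the bad events for the others, and it removes every payload that is too costly. ∎

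**Transmission time.** We use a cascade of period $T$ and let $\sigma$ be the first multiple of $T$ that is at least $\nu$. If this multiple exceeds $A$, we put $\sigma=\nu$.

In the schemes below $T=2^{o(B)}$. So $\sigma$ is an s-instant with probability at least $1-\varepsilon-o(1)$. We take $d=T+n$.

Let $h=\min\{\sqrt{\rho\Delta},\log B\}$. Then $h\to\infty$ and $h/\bar\rho=o(\Delta)$.

Assume first that idling is free. Let $j'$ be the smallest index with $\Delta_{j'}=\Delta$.

**Sampling when $j'=0$.** Use a single block of length $h$, and let $T=(1+\eta)h/\bar\rho$. Put the payload on the first $q$ slots of $\bigcup_{i\ge0}[iT,iT+h)$, with $\star$ in between.

If $\sigma$ is an s-instant, the whole payload is sampled. The delay is
$$d\le T+T\lceil q/h\rceil\le\big((1+\eta)^2+o(1)\big)\Delta_0 .$$

**Sampling when $j'\ge1$.** Here $\Delta_{j'}<\Delta_0$. Since
$$\Delta_{j'}\ge n^*+(1-\bar\rho)L,\qquad\Delta_0=n^*+(1-\bar\rho)n^*/\bar\rho,$$
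we have $\bar\rho L<n^*$.

Choose $a$ with $D_a=D$. If $D<\infty$, use the tests of Theorem 7(2a) with $z=\max\{\ell_{j'},h\}$. If $D=\infty$, use Theorem 7(2c) with $z=h$. In either case $j\le j'$, so the depth constraint is met. Let
$$T=(1+2\eta)b_0/\bar\rho\le(1+2\eta)^2\frac{\ell_{j'}}{D\bar\rho}+o(\Delta).$$

The intervals $[iT,iT+b_0)$, $1\le i\le\lfloor L/T\rfloor$, lie in the gap that follows $\mathcal B_0$. Their shifts by an s-instant are sampled by level one. They contain $q_0=b_0\lfloor L/T\rfloor$ slots, where
$$\bar\rho L-2\eta n^*-b_0\le q_0\le\bar\rho L<q .$$
Let $b_j=q-q_0$.

The frame carries $a$ on $\mathcal B_0,\dots,\mathcal B_{j-1}$. It carries the payload on the $q_0$ slots above and on $\mathcal B_j$, and it carries $\star$ elsewhere. The fixed symbols cost $O(\log^2B)$.

If $\sigma$ is an s-instant, all its tests pass with probability $1-o(1)$, and the whole payload is then sampled. The delay is
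$$d=T+\sum_{i<j}b_i+jL+q-q_0\le\big((1+2\eta)^2+o(1)\big)\Delta_{j'} .$$

**Error probability and sampling rate.** In both schemes $(1+\eta)\mu\le\bar\rho T$ for large $B$. By Theorem 7(1) and Lemma 3, the failure probability is at most $\varepsilon+o(1)$ for every message.

Finally, suppose that $L=0$ and $r\ge2$, with arbitrary costs. Then
$$\Delta_1\le(n^*+\ell_1/D)/\bar\rho=(1+o(1))\Delta_0 .$$
So we may choose $j'$ to minimize $\Delta_j$ over $1\le j<r$ only. The second scheme applies because $\bar\rho L=0$. Its frame has no gaps, so no idle symbol is needed. ∎

### E. Proof of Theorem 3

#### 1) Converse

Suppose that $d=(1+o(1))n^*$ is $0$-achievable. Fix a small $\eta>0$ and take $u=2\eta n^*$ in (12). The threshold there is positive for large $B$.

Whether any sample is taken in $[\nu,\nu+u)$ is determined by $\mathcal F$. By (11),
$$1-o(1)\le\mathbb P_0(G,\ N(u)\ge1)\le2\eta\rho n^*+o(1).$$
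Since $\eta$ is arbitrary, $\rho B\to\infty$.

It follows that $\rho\Delta\ge\rho n^*\to\infty$ and $\Delta\le n^*/\rho=o(B^2)$. The converse of Theorem 4 therefore applies, and it gives $\Delta=(1+o(1))n^*$.

Because $\limsup\rho<1$, for large $B$ the minimum defining $\Delta$ is attained at some $1\le j<r$. For this $j$,
$$(1-\rho)jL+\frac{\ell_j}{D\rho}\le\Delta-n^*=o(B).$$
This is (3) if $D<\infty$. If $D=\infty$, it gives $r\ge2$ and $L=o(B)$. ∎

#### 2) Achievability

**A frame that needs no clock.** Take a cascade with $\varepsilon=0$ and $b_j=T+q$. Let $M_0=\sum_{i<j}b_i+jL$. The frame is a preamble of $T+M_0$ symbols followed by the $q$ payload symbols. Transmission starts at $\sigma=\nu$.

Some s-instant $s$ lies in $[\nu,\nu+T)$. Its tested blocks lie in $[s,s+M_0)$, which is inside the preamble. Its last block is
$$[s+M_0,\ s+M_0+T+q),$$
which covers the payload.

Suppose that $T=O(B)$, $(1+\eta)\mu\le\rho T$, and $M_0$ and $1/\rho$ are subexponential. Suppose also that the preamble is the input for which the tests of Theorem 7(2) were designed. Then Theorem 7 and Lemma 3 give a vanishing failure probability at delay $T+M_0+q$.

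**The case $D<\infty$.** Let $j'$ satisfy (3), and put
$$g=\rho B/\ell_{j'}\to\infty,\qquad h=\min\{g^{1/4},\log B\},\qquad z=\max\{\ell_{j'},h\}.$$
Feasibility of (2) provides two inputs with different output laws. Let the preamble alternate between them, and use Theorem 7(2b). Then $j\le j'$.

Since $z\le h\ell_{j'}$, the period $T=2b_0/\rho$ satisfies
$$T=\frac{4hz}{\rho}\le\frac{4h^2B}{g}\le\frac{4B}{\sqrt g}=o(B).$$
Also $M_0\le O(\log^2B)+j'L=o(B)$. So the preamble adds $o(B)$ to both delay and cost.

The sampler uses only $B$, $\rho$, $L$, $j'$, $q$ and $\mathcal Y$. The channel law is needed only for the codebook and the decoder.

**The case $D=\infty$.** Use a constant preamble and Theorem 7(2c) with $z=\min\{\sqrt{\rho B},\log B\}$. Let $T=2z/\rho$. Again $T+M_0=o(B)$. ∎

### F. Proof of Theorem 5

#### 1) Converse

Let $R>C_0/(1+\beta+1/c)$. Choose $\delta>0$ with $3\delta<\min\{1,1/c\}$ and
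$$C_0/R<1+\beta+1/c-3\delta .$$
We have $D_x\le C_0k(x)$ for all $x$. So for large $B$, every codeword has $O(B)$ non-idle symbols and satisfies
$$\sum_tD_{x_t}\le(1+\beta+1/c-3\delta)B .$$

Let $w\le d$ be the largest integer such that
$$\sum_{\nu\le t<\nu+w}D_{x_t}\le(1/c-\delta)B .$$
Since $\sigma=\nu$, the number $w$ depends only on $m$. By its maximality,
$$\sum_{\nu+w\le t<\nu+d}D_{x_t}\le(1+\beta-2\delta)B+D .$$

By Lemma 2(a), success requires $\sum_{t\in\mathcal H}D_{x_t}>(1+\beta-\delta)B$, except with probability $o(1)$. In that case $G$ holds, and at least $\delta B/D-1$ non-idle times in $[\nu,\nu+w)$ are sampled.

Apply Theorem 6 with
$$j=r-1,\qquad\mathcal T_i=\mathcal S_{i+1}\cap[\nu,\nu+w),\qquad\mathcal W=\{t:x_t\ne\star\}.$$
The input at each offset from $\nu$ depends only on $m$, so Lemma 1 can be applied offset by offset. It gives $\mathbb E_0[N_j1_G]=O(\rho'B)=O(\ell_j)$ and
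$$\mathbb E_0[\Gamma1_G]\le\rho'(1/c-\delta)B=(1-c\delta+o(1))\ell_j .$$
Hence $\mathbb P(\mathcal E^c)\le1-c\delta+o(1)$, and $R$ is not achievable. ∎

#### 2) Achievability

Let $a$ attain $C_0$. We first check that (2) is feasible at the rate $R_0=C_0/(1+\beta)$.

Let $P$ put mass $p$ on $a$ and the rest on $\star$, and let $\lambda=(1+\beta)/(pD_a)$. The last two constraints of (2) hold with equality. Moreover,
$$\lambda I(P)\ge\frac{1+\beta}{D_a}\,D\big(Q_a\,\|\,pQ_a+(1-p)Q_\star\big).$$
The right side tends to $1+\beta>1$ as $p\to0$, so the first constraint holds for small $p$.

Use the frame of Section IV-E with a preamble of $a$'s and the payloads of Lemma 3 at rate $R_0$. Take the tests of Theorem 7(2a) with $z=\ell_{r-1}$, so that $j\le r-1$. Let
$$T=\frac{(1+2\eta)b_0}{\rho}\le\big((1+2\eta)^2+o(1)\big)\frac{B}{cD_a}.$$

The failure probability vanishes, and the delay is $O(B)$. The cost is at most
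$$k(a)\big(T+O(\log^2B)\big)+(1+\eta)\frac{B}{R_0}\le\big((1+2\eta)^2+o(1)\big)\frac{(1+\beta+1/c)B}{C_0}.$$
Letting $\eta\to0$ completes the proof. ∎

## V. Conclusion

When all divergences from noise are finite, the threshold $1/B$ of [1] is the limit of a hierarchy of thresholds. With $j$ reactions, minimum delay requires a sampling rate of larger order than $\ell_j/B$, and each reaction must be fast enough that $jL=o(B)$. Theorems 4 and 5 give the losses in delay and in rate when these requirements are not met.

Two cases lie outside the exact delay formula. The first is the regime in which $\rho\Delta$ stays bounded. The second is costly idling combined with positive latency or non-adaptive sampling. There the lower bound of Theorem 4 still holds, but we do not claim that it is tight beyond the cases covered by Theorem 3.
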